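\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Short Proof of the False Discovery Proportion Approximation for Matrix-Valued Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entrywise comparison of two groups of matrix-valued observations produces many test statistics that are dependent along both rows and columns. For this setting, Han, Sarkar and Zhang (2021) introduced the noodle and sandwich estimators of the false discovery proportion. They derived convergence rates by following each estimated eigenvalue and eigenvector through the calculation. We obtain both rates from one short argument. Each estimator and its target are two values of a single function of a correlation matrix, a projection and a vector. The Cauchy--Schwarz inequality controls this function, and only second moments of its arguments are needed. The proof is self-contained. It also gives a finite-sample bound that is uniform in the threshold and holds under fewer conditions than the original theorems.
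\end{abstract}

\noindent{\bf Keywords:} false discovery proportion, matrix normal distribution, multiple testing, principal factor approximation, spectral projection.

\section{Introduction}

In electroencephalography and similar experiments, every subject contributes a $p\times q$ matrix of measurements, and comparing two groups calls for $pq$ simultaneous tests. Strong dependence among these tests makes the false discovery proportion (FDP) vary widely between experiments, so its realized value is worth estimating. Fan, Han and Gu (2012) did this for vector data by conditioning on the principal factors of a known covariance matrix. Fan and Han (2017) allowed the covariance matrix to be estimated, and Wang and Fan (2017) treated weaker factors.

Han, Sarkar and Zhang (2021), henceforth HSZ, carried this approach over to matrix normal data. Their noodle method takes its factors from the Kronecker product of the row and column correlation matrices, while their sandwich method takes them from the two matrices separately. Their main results, Theorems 1 and 2, bound the distance from each estimator to the corresponding population factor approximation. We refer throughout to the arXiv version. A journal version has appeared as Zhang, Han and Sarkar (2026), whose proofs we have not been able to consult.

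The proof in HSZ, which follows the approach of Fan and Han (2017), has several layers. It passes from the estimator to its target through two infeasible least squares estimators. It expands the resulting errors in individual eigenvalues and eigenvectors. It bounds these by Weyl's inequality and the theorem of Davis and Kahan (1970), on an event where sample and population eigenvalues are separated. This in turn calls for operator norm bounds on the estimated correlation matrices. The sandwich method then needs a second expansion, in products of eigenvalues and eigenvectors.

In this paper we show that these layers can be removed. Let $\Gamma$ be the correlation matrix of the vectorized data and $P$ the projection onto the factor space. The factor loadings enter the approximation only through the diagonal of $P\Gamma$, and the realized factors enter only through $Pe$, where $e$ is the noise vector. The estimator is the same expression with $(\Gamma,P,e)$ replaced by observable quantities. We therefore compare the two directly, using the Frobenius norm throughout. In that norm the diagonal of a product is controlled by Cauchy--Schwarz, entrywise mean squared errors add up, and Kronecker products factor. No individual sample eigenvalue or eigenvector has to be analysed, and the two methods differ only in the choice of $P$.

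Some ingredients are borrowed. The Lipschitz treatment of the normal distribution function, and the reading of the least squares fit as a projection, already occur in Fan and Han (2017) and in HSZ. Our one perturbation inequality, Lemma 1, is a form of the Davis--Kahan bound. We include its short variational proof, which is due to Vu and Lei (2013, Lemma 4.2 and Corollary 4.1). Yu, Wang and Samworth (2015) pointed out that bounds involving only a population eigengap remove the separation event from arguments such as that of Fan and Han. Our contribution is the reduction in Proposition 1, which replaces the eigenvalue and eigenvector expansions for both methods.

Section 2 defines the estimators and states the results. The Appendix proves them, using only linear algebra and classical normal sampling theory.

\section{Main Results}

We use the following conventions.
\begin{itemize}
\item $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms of a vector, and $\|\cdot\|_F$ is the Frobenius norm. For a random scalar, vector or matrix $A$, we write $\|A\|_{L^2}=(E\|A\|_F^2)^{1/2}$.
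\item $\vc(A)$ stacks the columns of $A$, and $\otimes$ is the Kronecker product.
\item All projections are orthogonal. A \emph{top-$k$ projection} of a symmetric matrix projects onto the span of orthonormal eigenvectors for its $k$ largest eigenvalues. Ties may be broken in any way.
\item $\Phi$ and $\phi$ are the standard normal distribution and density functions, and $z_{t/2}=\Phi^{-1}(t/2)$ for $0<t<1$.
\end{itemize}

\subsection{Basic Setup}

We observe independent $p\times q$ matrices $Y_1,\dots,Y_n\sim\mathcal{MN}(\mu_y,U,V)$ and $Z_1,\dots,Z_m\sim\mathcal{MN}(\mu_z,U,V)$, so that each vectorized observation is normal with covariance $V\otimes U$. Let $\Sigma_1$ and $\Sigma_2$ be the correlation matrices of $U$ and $V$, and put
\[
N=pq,\qquad \nu=n+m-2\ge1,\qquad \eps=\sqrt{2/\nu},\qquad \Gamma=\Sigma_2\otimes\Sigma_1 .
\]
Let $\sigma_{ij}^2>0$ be the variance of entry $(i,j)$, and let $\wh\sigma_{ij}^2$ be its pooled sample variance, with divisor $\nu$. The hypothesis $\mu_{y,ij}=\mu_{z,ij}$ is tested with
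\[
X_{ij}=\sqrt{\frac{nm}{n+m}}\;\frac{\overline Y_{ij}-\overline Z_{ij}}{\wh\sigma_{ij}},
\]
and $R(t)$ counts the two-sided p-values that are at most $t$. Define $\wt X$ in the same way with $\sigma_{ij}$ in place of $\wh\sigma_{ij}$, and write
\[
x=\vc(X),\qquad \vc(\wt X)=\mu+e,\qquad e\sim\mathcal N(0,\Gamma).
\]
The signal vector $\mu$ is called $\vc(\mu^\star)$ in HSZ.

Let $H_1,\dots,H_{n+m}$ be the residual matrices $Y_k-\overline Y$ and $Z_k-\overline Z$, with entry $(i,j)$ divided by $\wh\sigma_{ij}$. The correlation estimators of HSZ are
\[
\wh\Sigma_1=\frac1{\nu q}\sum_kH_kH_k^T,\qquad
\wh\Sigma_2=\frac1{\nu p}\sum_kH_k^TH_k,\qquad
\wh\Gamma=\wh\Sigma_2\otimes\wh\Sigma_1 .
\]
All three are positive semidefinite with unit diagonal, so their entries lie in $[-1,1]$.

We now introduce the function behind both methods. The probability that an $\mathcal N(u,s)$ variable exceeds $|z_{t/2}|$ in absolute value is
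\[
G_t(s,u)=\Phi\Big(\frac{z_{t/2}+u}{\sqrt s}\Big)+\Phi\Big(\frac{z_{t/2}-u}{\sqrt s}\Big),
\]
which we extend to $s=0$ by its limit. For an $N\times N$ correlation matrix $M$, a projection $Q$ commuting with $M$, and a vector $v$, define
\[
\Psi_t(M,Q,v)=\sum_{l=1}^N G_t\big(1-(QM)_{ll},\,(Qv)_l\big)\in[0,N].
\]
Here $1-(QM)_{ll}\ge0$ because $(I-Q)M$ is positive semidefinite.

\begin{proposition}
Let $P$ be a nonrandom projection of rank $r\ge1$ that commutes with $\Gamma$, and suppose that $1-(P\Gamma)_{ll}\ge K^{-2}$ for all $l$ and some $K\ge1$. Let $\wh P$ be any random projection that commutes with $\wh\Gamma$, and set
\[
\Delta=\frac1N\sup_{0<t<1}\big|\Psi_t(\wh\Gamma,\wh P,x)-\Psi_t(\Gamma,P,e)\big|.
\]
Then
\[
E\Delta\le4K^2\big(\|\wh P-P\|_{L^2}+4\sqrt r\,\eps+N^{-1/2}\|\mu\|\big).
\]
\end{proposition}

For each method it remains to identify $P$ and $\wh P$ and to bound their distance.

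\subsection{Noodle Method}

Let $\theta_1\ge\dots\ge\theta_N$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $\rho_1,\dots,\rho_N$. For $1\le h<N$, let $F=(\sqrt{\theta_1}\rho_1,\dots,\sqrt{\theta_h}\rho_h)$. The realized factors $W\sim\mathcal N(0,I_h)$ are defined by writing $e$ as $FW$ plus a residual in the span of $\rho_{h+1},\dots,\rho_N$. With $a_l=(1-(FF^T)_{ll})^{-1/2}$, the target in HSZ is
\begin{equation}\label{target}
\FDP_{A,1}(t)=\frac1{R(t)}\sum_{l=1}^N\Big[\Phi\big(a_l(z_{t/2}+(FW)_l)\big)+\Phi\big(a_l(z_{t/2}-(FW)_l)\big)\Big].
\end{equation}
The noodle estimator $\wh\FDP_1(t)$ is the same formula with $\wh F$ and $\wh a_l$ computed from $\wh\Gamma$, and with $\wh W=(\wh F^T\wh F)^{-1}\wh F^Tx$ in place of $W$.

Let $P$ and $\wh P$ be the corresponding top-$h$ projections of $\Gamma$ and $\wh\Gamma$. By the definitions,
\[
FF^T=P\Gamma,\qquad FW=Pe,\qquad \wh F\wh F^T=\wh P\wh\Gamma,\qquad \wh F\wh W=\wh Px .
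\]
Hence
\begin{equation}\label{identity}
\FDP_{A,1}(t)=\frac{\Psi_t(\Gamma,P,e)}{R(t)},\qquad
\wh\FDP_1(t)=\frac{\Psi_t(\wh\Gamma,\wh P,x)}{R(t)} .
\end{equation}

\begin{theorem}
Suppose that $\theta_h-\theta_{h+1}\ge N/\kappa>0$ and $\max_la_l\le K$. Then, for these projections,
\begin{equation}\label{finite}
E\Delta\le4K^2\big(16\kappa\eps+N^{-1/2}\|\mu\|\big).
\end{equation}
In particular, if $\kappa$ and $K$ are bounded and $R(t)^{-1}=O_p((pq)^{-(1-\zeta)})$ for some $\zeta\ge0$, then
\[
|\wh\FDP_1(t)-\FDP_{A,1}(t)|=O_p\Big((pq)^{\zeta}\big((n+m)^{-1/2}+(pq)^{-1/2}\|\mu\|\big)\Big).
\]
\end{theorem}

This contains Theorem 1 of HSZ, whose rate has $h(n+m)^{-1/2}$ in place of $(n+m)^{-1/2}$. The two rates are equivalent, since the proof shows that $h\le\kappa$. When $h=0$, the estimator and its target coincide and there is nothing to prove.

Three assumptions of HSZ are not needed: the gaps $\theta_i-\theta_{i+1}$ for $i<h$, the boundedness of the random quantities $\wh a_l$, and the decay of $N^{-2}\sum_{i>h}\theta_i^2$. Also, because $\Delta$ is a supremum over $t$, the threshold may depend on the dimensions or on the data.

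\subsection{Sandwich Method}

Let $\lambda_1\ge\dots\ge\lambda_p$ and $\xi_1\ge\dots\ge\xi_q$ be the eigenvalues of $\Sigma_1$ and $\Sigma_2$, and take $1\le k_1<p$ and $1\le k_2<q$. Form $C$ from the first $k_1$ eigenpairs of $\Sigma_1$, and $D^T$ from the first $k_2$ eigenpairs of $\Sigma_2$, just as $F$ was formed from $\Gamma$. For $i=1,2$, let $P_i$ and $\wh P_i$ be the top-$k_i$ projections of $\Sigma_i$ and $\wh\Sigma_i$, and now put
\[
B=D^T\otimes C,\qquad P=P_2\otimes P_1,\qquad \wh P=\wh P_2\otimes\wh P_1 .
\]
These projections commute with $\Gamma$ and $\wh\Gamma$, respectively, and $P$ projects onto the column space of $B$. The factor matrix $\wt W\sim\mathcal{MN}(0,I_{k_1},I_{k_2})$ is defined by writing $e$ as $\vc(C\wt WD)=B\,\vc(\wt W)$ plus a residual orthogonal to that space.\footnote{HSZ give this residual the covariance $(I-P_2)\Sigma_2\otimes(I-P_1)\Sigma_1$. Its actual covariance is $(I-P)\Gamma$, which has two further mixed terms. Under either description $P$ annihilates the residual, and this alone determines $\wt W$. We also read the exponent $\eta$ in their Theorem 2 as $\zeta$, and $\zeta_l$ in their formula for $\FDP_{A,2}$ as $\eta_l=(B\,\vc(\wt W))_l$, as their proof does.}

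The target $\FDP_{A,2}(t)$ is (\ref{target}) with $d_l=(1-(BB^T)_{ll})^{-1/2}$ in place of $a_l$ and $B\,\vc(\wt W)$ in place of $FW$. The sandwich estimator $\wh\FDP_2(t)$ computes $\wh B$ and $\wh d_l$ from $\wh\Sigma_1$ and $\wh\Sigma_2$, and replaces $B\,\vc(\wt W)$ by $\wh Px$. We have
\[
BB^T=(P_2\Sigma_2)\otimes(P_1\Sigma_1)=P\Gamma,\qquad B\,\vc(\wt W)=Pe,\qquad \wh B\wh B^T=\wh P\wh\Gamma .
\]
Thus (\ref{identity}) also holds for $\FDP_{A,2}$ and $\wh\FDP_2$, with the new projections.

\begin{theorem}
Suppose that $\lambda_{k_1}-\lambda_{k_1+1}\ge p/\kappa_1>0$, $\xi_{k_2}-\xi_{k_2+1}\ge q/\kappa_2>0$ and $\max_ld_l\le K$. Then (\ref{finite}) holds for these projections with $\kappa=\kappa_1\kappa_2$. In particular, if $\kappa_1$, $\kappa_2$ and $K$ are bounded and $R(t)^{-1}=O_p((pq)^{-(1-\zeta)})$ for some $\zeta\ge0$, then
\[
|\wh\FDP_2(t)-\FDP_{A,2}(t)|=O_p\Big((pq)^{\zeta}\big((n+m)^{-1/2}+(pq)^{-1/2}\|\mu\|\big)\Big).
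\]
\end{theorem}

This contains Theorem 2 of HSZ, whose rate has the larger term $k_1k_2(n+m)^{-1}+(k_1+k_2)(n+m)^{-1/2}$ in place of $(n+m)^{-1/2}$. As before, the case $k_1k_2=0$ is trivial, and the remaining eigengaps, the bound on $\wh d_l$ and the decay conditions are not needed. The comparison of the factor approximations with the true FDP, which HSZ address in their Propositions 1 and 2, is a separate question. We neither use nor reprove those propositions.

\section{Appendix}

Since $\|A\otimes B\|_F=\|A\|_F\|B\|_F$ for all matrices $A$ and $B$, the triangle inequality gives
\begin{equation}\label{kron}
\|\wh A\otimes\wh B-A\otimes B\|_F\le\|\wh A-A\|_F\|\wh B\|_F+\|A\|_F\|\wh B-B\|_F .
\end{equation}

\begin{lemma}[Vu and Lei, 2013]
Let $P$ and $\wh P$ be top-$k$ projections of symmetric matrices $A$ and $\wh A$. If $A$ has eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$ and $g=\alpha_k-\alpha_{k+1}>0$, then $\|\wh P-P\|_F\le2\|\wh A-A\|_F/g$.
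\end{lemma}

\noindent{\bf Proof of Lemma 1:}
Work in an orthonormal basis in which $A=\mathrm{diag}(\alpha_i)$ and $P$ projects onto the first $k$ coordinates. The numbers $\delta_i=P_{ii}-\wh P_{ii}$ sum to zero. They are nonnegative for $i\le k$ and nonpositive for $i>k$. Hence
\[
\|P-\wh P\|_F^2=2k-2\,\tr(P\wh P)=2\sum_{i\le k}\delta_i=\sum_i|\delta_i| .
\]
With $\tau=(\alpha_k+\alpha_{k+1})/2$, it follows that
\[
\tr\{A(P-\wh P)\}=\sum_i(\alpha_i-\tau)\delta_i\ge\frac g2\|P-\wh P\|_F^2 .
\]
The same calculation for $\wh A$, whose gap is at least zero, gives $\tr\{\wh A(\wh P-P)\}\ge0$. Adding the two inequalities yields
\[
\frac g2\|P-\wh P\|_F^2\le\tr\{(A-\wh A)(P-\wh P)\}\le\|A-\wh A\|_F\|P-\wh P\|_F,
\]
which proves the lemma. \qed

\begin{lemma}
\textup{(a)} $\|\wh\Sigma_1-\Sigma_1\|_{L^2}\le3p\eps$, $\|\wh\Sigma_2-\Sigma_2\|_{L^2}\le3q\eps$ and $\|\wh\Gamma-\Gamma\|_{L^2}\le6N\eps$.

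\noindent\textup{(b)} If $\nu\ge8$, then $\|x-e\|_{L^2}\le2\sqrt N\,\eps+2\|\mu\|$.
\end{lemma}

\noindent{\bf Proof of Lemma 2:}
Divide entry $(i,j)$ of every observation by $\sigma_{ij}$, and let $S$ be the pooled sample covariance matrix of the vectorized data. By normal sampling theory, $S$ is independent of $e$ and is distributed as the average of $\nu$ independent copies of $ee^T$. Thus $S_{ab}$ has mean $\Gamma_{ab}$ and variance $(1+\Gamma_{ab}^2)/\nu\le\eps^2$.

(a) The sample correlation $c_{ab}=S_{ab}/\sqrt{S_{aa}S_{bb}}$ lies in $[-1,1]$, and $\sqrt{S_{aa}S_{bb}}$ lies between $S_{aa}$ and $S_{bb}$. Therefore
\[
|c_{ab}-S_{ab}|=|c_{ab}|\,\big|1-\sqrt{S_{aa}S_{bb}}\big|\le|S_{aa}-1|+|S_{bb}-1|,
\]
and so $\|c_{ab}-\Gamma_{ab}\|_{L^2}\le3\eps$. Entry $(i,i')$ of $\wh\Sigma_1-\Sigma_1$ is the average over $j$ of $c_{ab}-\Gamma_{ab}$ with $a=(i,j)$ and $b=(i',j)$, so it obeys the same bound. Summing squares over the $p^2$ entries proves the first claim, and the second is symmetric. The third follows from (\ref{kron}), because $\|\wh\Sigma_1\|_F\le p$ and $\|\Sigma_2\|_F\le q$.

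(b) We have $x_a-e_a=\mu_a+(S_{aa}^{-1/2}-1)(\mu_a+e_a)$. Since $\nu S_{aa}\sim\chi^2_\nu$ and $\nu\ge8$,
\[
E(S_{aa}^{-1/2}-1)^2\le E(S_{aa}^{-1}-1)^2=\frac{2(\nu+4)}{(\nu-2)(\nu-4)}\le\frac8\nu=4\eps^2 .
\]
By independence, $\|x-e\|_{L^2}\le\|\mu\|+2\eps(\|\mu\|+\sqrt N)$. The claim follows because $2\eps\le1$. \qed

\bigskip
\noindent{\bf Proof of Proposition 1:}
We may assume $\nu\ge8$, since otherwise the asserted bound exceeds $1\ge\Delta$. We first check that, for $0<s\le1$ and $\wh s\ge0$,
\begin{equation}\label{lip}
|G_t(\wh s,\wh u)-G_t(s,u)|\le\frac2s\big(|\wh s-s|+|\wh u-u|\big).
\end{equation}
Changing $u$ to $\wh u$ moves each of the two terms of $G_t$ by at most $|\wh u-u|/\sqrt s\le|\wh u-u|/s$. For the change in $s$, it suffices to show that $|\Phi(w/\sqrt{\wh s})-\Phi(w/\sqrt s)|\le|\wh s-s|/s$ for every real $w$. If $\wh s<s/2$, this holds because both values of $\Phi$ lie on the same side of $1/2$. If $\wh s\ge s/2$, it holds because $\sup_y|y\phi(y)|\le1$ gives $|\partial_v\Phi(w/\sqrt v)|\le1/(2v)\le1/s$ for $v\ge s/2$.

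The bound (\ref{lip}) does not involve $t$. Summing it over the coordinates gives
\[
N\Delta\le2K^2\Big(\sum_l\big|(\wh P\wh\Gamma-P\Gamma)_{ll}\big|+\|\wh Px-Pe\|_1\Big).
\]
Now write
\[
\wh P\wh\Gamma-P\Gamma=(\wh P-P)\wh\Gamma+P(\wh\Gamma-\Gamma),\qquad
\wh Px-Pe=(\wh P-P)e+\wh P(x-e).
\]
By Cauchy--Schwarz, $\sum_l|(AB)_{ll}|\le\|A\|_F\|B\|_F$ and $\|v\|_1\le\sqrt N\|v\|$. As $\|\wh\Gamma\|_F\le N$, $\|P\|_F=\sqrt r$ and $\wh P$ is a contraction, we obtain
\[
N\Delta\le2K^2\Big\{\big(N+\sqrt N\|e\|\big)\|\wh P-P\|_F+\sqrt r\,\|\wh\Gamma-\Gamma\|_F+\sqrt N\,\|x-e\|\Big\}.
\]
Take expectations, using Cauchy--Schwarz, $\|e\|_{L^2}=\sqrt N$ and Lemma 2:
\[
E\Delta\le2K^2\big\{2\|\wh P-P\|_{L^2}+6\sqrt r\,\eps+2\eps+2N^{-1/2}\|\mu\|\big\}.
\]
Since $r\ge1$, this gives the stated bound. \qed

\bigskip
\noindent{\bf Proof of Theorem 1:}
Lemmas 1 and 2(a) give $\|\wh P-P\|_{L^2}\le12\kappa\eps$. Also $\sqrt h\le h\le\kappa$, because $hN/\kappa\le h\theta_h\le\tr\,\Gamma=N$. Proposition 1 with $r=h$ now gives (\ref{finite}). By (\ref{identity}),
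\[
|\wh\FDP_1(t)-\FDP_{A,1}(t)|\le\frac{N}{R(t)}\,\Delta .
\]
Here $N/R(t)=O_p(N^\zeta)$ and $\eps\le\sqrt{6/(n+m)}$, so Markov's inequality applied to $\Delta$ yields the rate. \qed

\bigskip
\noindent{\bf Proof of Theorem 2:}
For $i=1,2$, Lemmas 1 and 2(a) give $\|\wh P_i-P_i\|_{L^2}\le6\kappa_i\eps$, and the trace argument above gives $k_i\le\kappa_i$. By (\ref{kron}),
\[
\|\wh P-P\|_{L^2}\le6\eps\big(\kappa_2\sqrt{k_1}+\kappa_1\sqrt{k_2}\big)\le12\kappa\eps .
\]
Proposition 1 with $r=k_1k_2\le\kappa$ gives (\ref{finite}), and the rate follows as in Theorem 1. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis} 7, 1--46.
\item Fan, J. and Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. \emph{Journal of the Royal Statistical Society, Series B} 79, 1143--1164.
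\item Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{Journal of the American Statistical Association} 107, 1019--1035.
\item Han, X., Sarkar, S. and Zhang, S. (2021). Large-scale multiple testing for matrix-valued data under double dependency. arXiv:2106.09632.
\item Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Annals of Statistics} 41, 2905--2947.
\item Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \emph{Annals of Statistics} 45, 1342--1374.
\item Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102, 315--323.
\item Zhang, S., Han, X. and Sarkar, S. K. (2026). Large-scale multiple testing for matrix-valued data under cross-dependency. \emph{Statistica Sinica} 36, 887--906.
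\end{list}

\end{document}
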